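# Sharp Thresholds for Inference in Non-adaptive Group Testing with Mis-specified Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantitative group testing, the defect levels of $p$ samples, at most $s$ of them non-zero, are inferred from measurements of $n$ random pools with noise variance $\sigma^2$. Suppose that up to $r$ pools were not prepared as specified. Banerjee, Srivastava, Saunderson and Rajwade debiased the robust Lasso to test whether a sample is defective and whether a pool is faulty, assuming $n\gg((s+r)\log p)^2$ and $p\gg n\log n$. We find the exact conditions under which each question can be answered as accurately as if all other unknowns were revealed. For a sample, the condition is $n\gg s\log(ep/s)+r^2$. For a pool, it is $n\gg s\log(ep/s)+r\sqrt s$, and the variance falls from about $\sigma^2p^2/n^2$ to $\sigma^2$. Our estimators run in polynomial time and tolerate errors chosen with full knowledge of the design and the noise. For every $r=o(n)$, they also give the asymptotically shortest equal-tailed confidence intervals of fixed length for a defect level. The method replaces the usual residual correction by the difference between the optimal values of two oppositely tilted problems.

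## I. Introduction

Group testing, introduced by Dorfman [4], saves tests by measuring mixtures of samples. In its quantitative, non-adaptive form, the pools are fixed in advance and each result is a noisy linear function of a sparse vector $\beta^*\in\mathbb R^p$ of defect levels. After centering, the results satisfy

$$y=A\beta^*+\delta^*+\eta. \tag{1}$$

Here $A\in\mathbb R^{n\times p}$ describes the intended pools and $\eta$ is Gaussian noise. The sparse vector $\delta^*$ of *model mismatch errors* (MMEs) records the effect of wrongly mixed pools.

**Problem Motivation:** A laboratory needs calibrated tests of $\beta^*_j=0$ and of $\delta^*_i=0$. The Optimal Debiased Robust Lasso Test (ODRLT) of Banerjee et al. [1] supplies both. Their main result [1, Theorem 4] states that the two debiased estimates are asymptotically normal when $n\gg((s+r)\log p)^2$ and $n\log n=o(p)$. This number of pools is quadratic in $s$, while estimating $\beta^*$ takes only about $s\log(ep/s)$ pools. Moreover, their estimate of $\delta^*_i$ has variance about $\sigma^2p^2/n^2$ [1, Theorem 3], which diverges under their assumptions. We ask which of these costs are unavoidable.

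**Related Work:** Later papers by the same authors give the debiasing weights in closed form and use ODRLT to correct the pooling matrix [2], [3]. Without MMEs, the debiased Lasso was first analysed under $n\gg(s\log p)^2$ [5]–[7]. For Gaussian designs with known covariance, Javanmard and Montanari [8] reduced this to $n\gg s\log^2p$, and Bellec and Zhang [9] to $n\gg s\log(p/s)$; see also [10]. Janková and van de Geer [11] debias the Huber estimator. These last analyses do not allow errors that depend arbitrarily on the design.

**Outliers in Regression:** The robust Lasso was analysed by Nguyen and Tran [12]. Nearly optimal $\ell_2$ rates under adversarial responses appear in [13]–[15]. Such rates do not give the distribution of a coordinate. With a fixed number of regressors, Beyhum [16] obtains efficient inference; for bounded designs and Gaussian noise his condition is $r\sqrt{\log n}=o(\sqrt n)$. For a single unknown parameter, minimax robust confidence limits are due to Huber [17] and, in regression, to Rieder [18]. We know of no earlier result that gives efficient inference under adversarial MMEs at the optimal sparsity.

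**Overview of contributions:** The table compares our main results, Theorems 4 and 6, with [1].

| Target | Conditions in [1] | Variance in [1] | Our condition | Our variance |
|---|---|---|---|---|
| $\beta^*_j$ | $n\gg((s+r)\log p)^2$, $p\gg n\log n$ | $\sigma^2/n$ | $n\gg s\log\frac{ep}{s}+r^2$ | $\sigma^2/n$ |
| $\delta^*_i$ | the same | $\sim\sigma^2p^2/n^2$ | $n\gg s\log\frac{ep}{s}+r\sqrt s$ | $\sigma^2$ |

For $s\ge2$, each of our conditions is necessary for any estimator to have the stated normal limit uniformly. Theorem 7 goes beyond $r=o(\sqrt n)$. It determines the optimal interval length, with its constant, for all $r=o(n)$.

Our estimators differ from ODRLT, and they use several known ideas. Exploiting the randomness of a single column is the basis of leave-one-out analysis [8], [10] and of conditional randomization tests [19]. Local convexity of bounded losses is studied in [20], and sparsity of proximal gradient iterates in [21]. Finite differences of optimal values are used for a different debiasing task in [22]. The new step is to take a symmetric difference of optimal values of a *bounded* loss. This controls the adversary and the unknown sparse vector at once.

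**Notations:** We write $a_{i\cdot}$ and $a_{\cdot j}$ for the rows and columns of $A$. A subscript $-j$ deletes coordinate or column $j$. The standard normal distribution function is $\Phi$, with upper quantiles $z_\alpha$. Coordinatewise soft thresholding is $\mathrm{soft}_\lambda$, and $[x]_\tau=\max(-\tau,\min(x,\tau))$. Positive constants $c,C$ depend only on the law of the entries of $A$ and may change from line to line; subscripted constants are fixed. Limits are taken as $n\to\infty$, with $p,s,r$ depending on $n$, and $f\gg g$ means $g=o(f)$.

**Organization of the paper:** Sec. II states the model. Sec. III constructs the estimators, Sec. IV shows their optimality, and Sec. V concludes. All proofs are in the appendices.

## II. Problem Formulation

### A. Basic Noise Model

The entries of $A$ are i.i.d. from a fixed law on $[-h,h]$ with mean $0$ and variance $1$. Except in Sec. III-D, this law is symmetric. The main example is the Rademacher law, which [1] obtains from Bernoulli$(1/2)$ pools.

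The noise $\eta\sim\mathcal N(0,\sigma^2I_n)$ is independent of $A$. As in [1], $\sigma$ is known. We divide $y$ by $\sigma$ and **take $\sigma=1$ from now on**. Let $X$ be distributed as $a_{11}\eta_1$.

### B. Model Mismatch Errors

If the matrix actually used is $\hat A$, then $\delta^*=(\hat A-A)\beta^*$, which generally depends on $A$. We allow any dependence. Given integers $1\le s\le p$ and $1\le r\le n$, call $(\beta^*,\delta^*)$ *admissible* if $\beta^*$ is deterministic with $\|\beta^*\|_0\le s$ and $\delta^*$ is random with $\|\delta^*\|_0\le r$. The vector $\delta^*$ may depend on $A$, $\beta^*$, $\eta$ and further randomness. Estimators may use the upper bounds $s$ and $r$.

A sequence of random variables $T_n$ is *uniformly standard normal* if

$$\sup_{(\beta^*,\delta^*)\text{ admissible}}\ \sup_{u\in\mathbb R}\,|P(T_n\le u)-\Phi(u)|\to0 .$$

The size of the problem is measured by

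$$\kappa=\sqrt{\frac{s\log(ep/s)+r\log(en/r)}{n}} .$$

We have $n\kappa^2\ge\log(np)$ and $n\kappa^2\ge s+r$. Also, $\kappa\to0$ exactly when $s\log(ep/s)=o(n)$ and $r=o(n)$.

## III. Debiasing the Robust Lasso

We have two aims: (i) to estimate $\beta^*_j$ with the error $a_{\cdot j}^\top\eta/n$, and (ii) to estimate $\delta^*_i$ with the error $\eta_i$. To first order, these are the errors of least squares when all other entries of $\beta^*$ and $\delta^*$ are known.

### A. Bounds on the Robust Lasso Estimate

Solve the robust Lasso problem [12]

$$\min_{\beta,\delta}\ \frac1{2n}\|y-A\beta-\delta\|_2^2+C_*\kappa\left(\frac{\|\beta\|_1}{\sqrt s}+\frac{\|\delta\|_1}{\sqrt{nr}}\right). \tag{2}$$

Let $\tilde\beta$ retain the $s$ entries of largest magnitude of the minimizing $\beta$. We need only the following crude bound, which is of a standard type.

**Theorem 1 (Robust Lasso Bound).** There are constants $C_*,C_0$ such that, if $\kappa\le c$, then with probability at least $1-Ce^{-n\kappa^2}$ we have $\|\tilde\beta-\beta^*\|_2\le C_0\kappa$ for every $r$-sparse $\delta^*$.

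### B. A Note on the Debiased Lasso

The usual debiasing step adds a weighted sum of residuals to an initial estimate. Bounding its remainder by Hölder's inequality leads to the quadratic condition in [1]. Without MMEs one can do better by comparing with a fit of $\beta^*_{-j}$ that is independent of column $j$. With MMEs that independence is lost, because $\delta^*$ can carry information about column $j$ into the fit.

We therefore work with optimal *values* in place of fitted vectors. Changing $r$ responses changes the minimum of a bounded average loss by $O(r/n)$, however the minimizer moves. This lets us remove the MMEs first and use independence afterwards. An optimal value is biased by overfitting, but two problems tilted in opposite directions have the same bias, and it cancels in their difference.

### C. Debiasing in the Presence of MMEs

We use the loss

$$\rho(x)=2\sqrt2\,\bigl(1-e^{-x^2/2}\bigr),$$

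for which $0\le\rho\le3$ and $E\rho''(\eta_1)=1$. Let $N=\lceil\log_2n\rceil$. Given a smooth function $Q$, a starting point $b^0$ and a radius $R$, set $\lambda=R/(2\sqrt s)$ and

$$b^{m+1}=\mathrm{soft}_\lambda\bigl(b^m-\nabla Q(b^m)\bigr),\qquad \mathrm{Val}(Q)=Q(b^N)+\lambda\|b^N\|_1 . \tag{3}$$

A *score with bound* $B\ge1$ is a bounded odd $C^3$ function $\psi$ with $E[X\psi(X)]=1$ and $|\psi'|,|\psi''|,|\psi'''|\le B$. The constants $C_1,C_2$ below are fixed in Appendix C.

**Algorithm 1 (estimate of $\beta^*_j$).** The inputs are a score $\psi$ with bound $B$ and a tilt $M\ge1$.

1. For $t\in\mathbb R$ and $b\in\mathbb R^{p-1}$, put $d=y-ta_{\cdot j}-A_{-j}b$ and
$$Q_t^\pm(b)=\frac1n\sum_{l=1}^n\bigl[\rho(d_l)\pm M\psi(a_{lj}d_l)\bigr].$$
2. Using (3) with $b^0=\tilde\beta_{-j}$ and $R=C_1MB\kappa$, define
$$S(t)=\frac{\mathrm{Val}(Q_t^+)-\mathrm{Val}(Q_t^-)}{2M}.$$
3. Let $J=[\tilde\beta_j-C_0\kappa,\tilde\beta_j+C_0\kappa]$ and $t_0=\tilde\beta_j$. For $0\le m<N$, let $t_{m+1}$ be the point of $J$ nearest to $t_m+S(t_m)$.
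4. Return $\hat\beta_j=t_N+S(t_N)$.

**Algorithm 2 (estimate of $\delta^*_i$).**

1. Put $R=C_2\kappa+(r\sqrt s/n)^{1/2}$ and $\gamma=R/(30h\sqrt s)$. For $b\in\mathbb R^p$, let
$$Q^\pm(b)=\frac1n\sum_{l\ne i}\rho(y_l-a_{l\cdot}b)\pm\gamma\,a_{i\cdot}b .$$
2. Using (3) with $b^0=\tilde\beta$, return
$$\hat\delta_i=y_i-\frac{\mathrm{Val}(Q^+)-\mathrm{Val}(Q^-)}{2\gamma}.$$

Once (2) is solved, each algorithm takes $O(np\log^2n)$ arithmetic operations and scalar function evaluations. The next two theorems bound the errors for finite $n$.

**Theorem 2 (Bias of $\hat\beta_j$).** Suppose $(MB)^3\kappa\le c$. Put $\zeta=MB^2\kappa$ and $Z_j=\frac1n\sum_l\psi(a_{lj}\eta_l)$. For each $j$ and $x\ge1$, with probability at least $1-Ce^{-n\kappa^2}-8e^{-x}$, the following holds for every $r$-sparse $\delta^*$:

$$|\hat\beta_j-\beta^*_j-Z_j|\le(1+C\zeta)\Bigl(2\|\psi\|_\infty+\frac3M\Bigr)\frac rn+C\zeta\Bigl(|Z_j|+\sqrt{\frac xn}\Bigr). \tag{4}$$

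**Theorem 3 (Bias of $\hat\delta_i$).** Suppose $\kappa\le c$ and $r\sqrt s\le cn$. For each $i$ and $x\ge1$, with probability at least $1-Ce^{-n\kappa^2}-8e^{-x}$, the following holds for every $r$-sparse $\delta^*$:

$$|\hat\delta_i-\delta^*_i-\eta_i|\le C\sqrt x\,\bigl(\kappa+(r\sqrt s/n)^{1/2}\bigr).$$

These bounds yield our main result.

**Theorem 4 (Distribution).** Suppose $s\log(ep/s)=o(n)$.

1. Let $r=o(\sqrt n)$. Run Algorithm 1 with $M=1$, a sufficiently large constant $B$, and the score proportional to $\tanh(x/\tau)$, where $\tau=(\sqrt n/r)^{1/3}$. Then
$$\sqrt n(\hat\beta_j-\beta^*_j)=\frac{a_{\cdot j}^\top\eta}{\sqrt n}+O_P\bigl(\kappa+(r/\sqrt n)^{2/3}\bigr).$$
2. Let $r\sqrt s=o(n)$. Then
$$\hat\delta_i-\delta^*_i=\eta_i+O_P\bigl(\kappa+(r\sqrt s/n)^{1/2}\bigr).$$

The remainders are uniform over admissible pairs, and both left-hand sides are uniformly standard normal.

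**Test for $\beta^*$:** reject $\beta^*_j=0$ when $\sqrt n\,|\hat\beta_j|>z_{\alpha/2}$.

**Test for $\delta^*$:** reject $\delta^*_i=0$ when $|\hat\delta_i|>z_{\alpha/2}$.

**Remarks on Theorem 4:**

1. Both tests have asymptotic level $\alpha$. No lower bound on $p$ is needed.
2. In the range of [1, Theorem 4], one may take both upper bounds $s$ and $r$ equal to $\lceil\sqrt n/\log p\rceil$. That whole range is therefore covered without knowledge of the true sparsities.
3. Against a fixed value $\delta^*_i=d$, the second test has limiting power $\Phi(d-z_{\alpha/2})+\Phi(-d-z_{\alpha/2})$. A normal statistic with standard deviation $p/n\to\infty$, as in [1], has limiting power $\alpha$.
4. Theorem 2 also controls all samples at once. Take $M=1$, $\psi\propto\tanh$ and $x=\log(np)$, and apply Hoeffding's inequality to each $Z_j$. If $\kappa\le c$, a union bound gives, with probability at least $1-C/n$,
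$$\max_j|\hat\beta_j-\beta^*_j|\le C\Bigl(\sqrt{\frac{\log(np)}{n}}+\frac rn\Bigr).$$
Thresholding at this level finds the defective set exactly if every non-zero $|\beta^*_j|$ exceeds twice the bound.

### D. Centered Bounded Pooling Matrices

The results of [1] are also stated for bounded laws that need not be symmetric. Subtracting rows in pairs makes the law symmetric but halves $n$. Using several pairings recovers the loss.

Assume $n$ is even, discarding one row other than $i$ if necessary. Partition the pairs from $\{1,\dots,n\}$ into $n-1$ perfect matchings $\pi_1,\dots,\pi_{n-1}$, as in a round-robin tournament. For a matching $\pi$, form one row $(a_{l\cdot}-a_{\pi(l)\cdot})/\sqrt2$ and one response $(y_l-y_{\pi(l)})/\sqrt2$ per pair.

Let $\bar\beta_j$ be the average of the estimates of Theorem 4(1) over the first $K=\lceil\log(1/\kappa)\rceil$ matchings. For each of the $n-1$ matchings, apply Algorithm 2 to the pair $(i,\pi(i))$, in that order. Let $\bar\delta_i$ be $\sqrt2$ times the median of the outputs.

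**Theorem 5 (General Bounded Matrices).** Drop the symmetry assumption, and suppose $s\log(ep/s)=o(n)$. If $r=o(\sqrt n)$, then $\sqrt n(\bar\beta_j-\beta^*_j)$ is uniformly standard normal. If $r\sqrt s=o(n)$, then so is $\bar\delta_i-\delta^*_i$.

## IV. Optimality

### A. Necessity of the Conditions

**Theorem 6 (Converse).** Let $s\ge2$, and let $T=T_n(A,y)$ be any sequence of estimators.

1. If $\sqrt n(T-\beta^*_j)$ is uniformly standard normal, then $s\log(ep/s)=o(n)$ and $r=o(\sqrt n)$.
2. If $T-\delta^*_i$ is uniformly standard normal, then $s\log(ep/s)=o(n)$ and $r\sqrt s=o(n)$.

**Remarks on Theorem 6:** The proof does not use symmetry. It shows that $r=o(\sqrt n)$ is necessary even when the MMEs are independent random sign flips in one column of $A$. For the condition $r\sqrt s=o(n)$, it uses MMEs that depend on the noise.

### B. Confidence Intervals for Any $r=o(n)$

Fix $\alpha\in(0,1)$ and write $z=z_{\alpha/2}$. Put $v(\tau)=(E[X]_\tau^2)^{1/2}$ and $w(\tau)=E(|X|-\tau)_+$. The ratio $w/v$ decreases continuously and strictly from $\infty$ to $0$. Hence there is a unique $\tau=\tau_n>0$ for which the two expressions

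$$\ell_n=\frac{z}{\sqrt n\,v(\tau)}=\frac{2r}{n\,w(\tau)} \tag{5}$$

agree. The worst one-sided error of the interval $T\pm\ell$ is

$$\mathrm{err}(T,\ell)=\sup_{(\beta^*,\delta^*)\text{ admissible}}\max\bigl\{P(T-\beta^*_j>\ell),\ P(T-\beta^*_j<-\ell)\bigr\}.$$

**Theorem 7 (Shortest Intervals).** Suppose $s\log(ep/s)=o(n)$ and $r=o(n)$.

1. With the $\psi$ and $M$ given in Appendix D, Algorithm 1 satisfies $\limsup\mathrm{err}(\hat\beta_j,(1+\epsilon)\ell_n)\le\alpha/2$ for every $\epsilon>0$.
2. Every estimator satisfies $\liminf\mathrm{err}(T,(1-\epsilon)\ell_n)>\alpha/2$ for every $\epsilon\in(0,1)$, even if $\beta^*_{-j}=0$ is known.

**Remarks on Theorem 7:** If $r=o(\sqrt n)$, then $\ell_n\sim z/\sqrt n$. If $r\gg\sqrt n$, then $\ell_n\sim2r/(nE|X|)$, which is $\sqrt{2\pi}\,r/n$ for Rademacher $A$. Part (2) adapts the one-parameter construction of [17], [18]. The new content is part (1): the other $p-1$ unknown levels cost nothing asymptotically, even in the constant.

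## V. Conclusion

Efficient inference on a sample requires exactly $n\gg s\log(ep/s)+r^2$ random pools. Efficient inference on a pool requires exactly $n\gg s\log(ep/s)+r\sqrt s$. Both limits are attained in polynomial time. Three questions remain.

1. Our tuning constants are not optimized, and we have not studied the estimators numerically. A data-driven tuning rule would be needed in practice.
2. If MMEs cannot depend on the noise, the condition $r\sqrt s=o(n)$ and the length (5) may be improvable.
3. Our analysis uses independent columns, so doubly regular designs need a further argument.

## Appendix A. Overview of Proofs

Appendix B proves Theorem 1. Appendix C first shows that (3) computes a minimum over a deterministic set, which does not depend on the starting point. Theorems 2–5 are derived from this fact. Appendix D proves Theorems 6 and 7. The concentration results, Lemmas 2 and 3, are in Appendix E. Throughout,

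$$U=\{u:\|u\|_0\le3s,\ \|u\|_2\le1\},$$

in dimension $p$ or $p-1$ as appropriate. We write $y^\circ=A\beta^*+\eta$ for the responses without MMEs.

## Appendix B. Proof of the Theorem on the Robust Lasso

**Proof of Theorem 1.** Put $H=(A/\sqrt n\mid I_n)$ and $\|(u,v)\|_*=\|u\|_1/\sqrt s+\|v\|_1/\sqrt r$. In the variable $\theta=(\beta,\delta/\sqrt n)$, the objective (2) is $\frac12\|y/\sqrt n-H\theta\|_2^2+C_*\kappa\|\theta\|_*$.

Given $D=(u,v)$, cut $u$ into blocks of size $s$ and $v$ into blocks of size $r$, in decreasing order of magnitude. Let $D_k$ consist of the two $k$th blocks. Then $\sum_k\|D_k\|_2\le\|D\|_2+\|D\|_*$. Apply Lemma 2(a), with unit multipliers, and Lemma 2(d) to these blocks. For some constant $C'$ and all $D$, we get

$$\bigl|\|HD\|_2^2-\|D\|_2^2\bigr|\le C'\kappa(\|D\|_2+\|D\|_*)^2,\qquad \frac{|\eta^\top HD|}{\sqrt n}\le C'\kappa(\|D\|_2+\|D\|_*).$$

Take $C_*=2C'$. Let $\theta^*$ be the true value and $\theta^*+D$ a minimizer. Sparsity gives $\|\theta^*\|_*-\|\theta^*+D\|_*\le2\sqrt2\|D\|_2-\|D\|_*$. Comparing objective values therefore gives

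$$\tfrac12\|HD\|_2^2\le C'\kappa\,(7\|D\|_2-\|D\|_*).$$

Hence $\|D\|_*\le7\|D\|_2$, and $\|HD\|_2^2\ge(1-64C'\kappa)\|D\|_2^2\ge\frac12\|D\|_2^2$ for small $\kappa$. It follows that $\|D\|_2\le28C'\kappa$. Passing to the nearest $s$-sparse vector at most doubles the error in $\beta$. ∎

## Appendix C. Proofs of Theorems and Lemmas on Debiasing

**Lemma 1.** Let $b^*$ be $s$-sparse and $\lambda=R/(2\sqrt s)$. Define

$$\Omega=\{b:\|b-b^*\|_2\le R,\ |\mathrm{supp}(b)\setminus\mathrm{supp}(b^*)|\le s\},\qquad V(Q)=\min_{b\in\Omega}\{Q(b)+\lambda\|b\|_1\}.$$

Suppose $Q$ is $C^2$ and, for all $u,v\in U$ and $b\in b^*+RU$,

$$|u^\top\nabla Q(b^*)|\le R/8,\qquad |u^\top(\nabla^2Q(b)-I)v|\le1/4. \tag{6}$$

If $b^0\in\Omega$, then $0\le\mathrm{Val}(Q)-V(Q)\le6R^2/n^2$.

*Proof.* Let $\Gamma(b)=b-\nabla Q(b)$ and $\mathcal T=\mathrm{soft}_\lambda\circ\Gamma$. For $b,b'\in\Omega$, the difference $b-b'$ is $3s$-sparse and the segment between them lies in $b^*+RU$. By (6), for every index set $I$ with $|I|\le3s$,

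$$\|(\Gamma(b)-\Gamma(b'))_I\|_2\le\tfrac14\|b-b'\|_2. \tag{7}$$

Taking $b'=b^*$ gives $\|(\Gamma(b)-b^*)_I\|_2\le3R/8<\lambda\sqrt s$. So fewer than $s$ entries of $\Gamma(b)-b^*$ exceed $\lambda$ in magnitude, and $\mathcal T(b)$ has fewer than $s$ non-zero entries outside $\mathrm{supp}(b^*)$. Also $\|\mathcal T(b)-b^*\|_2\le3R/8+\lambda\sqrt s\le R$. Thus $\mathcal T$ maps the compact set $\Omega$ into itself.

The vector $\mathcal T(b)-\mathcal T(b')$ is $3s$-sparse, and soft thresholding is $1$-Lipschitz in each coordinate. By (7), $\mathcal T$ is a $\frac14$-contraction on $\Omega$. Its fixed point $\bar b$ satisfies $\|b^N-\bar b\|_2\le2R/n^2$ and $-\nabla Q(\bar b)\in\lambda\,\partial\|\bar b\|_1$.

By (6), $Q$ is convex on the segment from $\bar b$ to any $b\in\Omega$. Hence

$$Q(b)+\lambda\|b\|_1\ge Q(\bar b)+\nabla Q(\bar b)^\top(b-\bar b)+\lambda\|b\|_1\ge Q(\bar b)+\lambda\|\bar b\|_1,$$

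so $\bar b$ attains $V(Q)$. Along such a segment the objective has Lipschitz constant at most $R/8+5R/4+\lambda\sqrt{3s}\le3R$. This gives the claim. ∎

### A. Proof of Theorem 2

Write $t^*=\beta^*_j$, $b^*=\beta^*_{-j}$, $a_l=a_{lj}$ and $L=MB$. Let $g_l$ be the rows of $A_{-j}$, and put $f_l^\pm(d)=\rho(d)\pm M\psi(a_ld)$. The first three derivatives of $f_l^\pm$ are bounded by $CL$. Since $\psi''$ is odd, $E(f_l^\pm)''(\eta_l)=1$. Gaussian integration by parts gives $E[a_l^2\psi'(a_l\eta_l)]=E[X\psi(X)]=1$.

We work on the event where the following hold:

- the conclusion of Theorem 1;
- Lemma 2 for $A_{-j}$, with unit multipliers and with the multipliers $(f_l^\pm)'(\eta_l)/(CL)$ and $(f_l^\pm)''(\eta_l)/(CL)$, which are independent of $A_{-j}$;
- the Hoeffding bound $\bigl|\frac1n\sum_la_l^2\psi'(a_l\eta_l)-1\bigr|\le CB\kappa$.

This event depends only on $(A,\eta)$ and has probability at least $1-Ce^{-n\kappa^2}$. On it, $t^*\in J$ and $|t-t^*|\le2C_0\kappa$ for all $t\in J$. We take $C_1\ge C_0$, so that $\tilde\beta_{-j}\in\Omega$. The constant $c$ is chosen after $C_1$, small enough that $R\le1$.

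**Step 1: Lemma 1 applies.** Fix $t\in J$, an $r$-sparse $\delta^*$ and a sign, which we suppress. For $b\in b^*+RU$, let $d$ be the residual in Algorithm 1 and put $\omega_l=\min(1,|d_l-\eta_l|)$. Then

$$|f_l'(d_l)-f_l'(\eta_l)|+|f_l''(d_l)-f_l''(\eta_l)|\le CL\omega_l.$$

We have $\omega_l\le\mathbf 1\{\delta^*_l\ne0\}+h|t-t^*|+|g_l(b-b^*)|$. So the average $\bar\omega$ of the $\omega_l$ satisfies

$$\bar\omega\le\|\omega\|_2/\sqrt n\le C\kappa+2\|b-b^*\|_2. \tag{8}$$

At $b=b^*$, Lemma 2(b), the Cauchy–Schwarz inequality and (8) give, for $u\in U$,

$$|u^\top\nabla Q_t(b^*)|\le\Bigl|\frac1n\sum_lf_l'(\eta_l)g_lu\Bigr|+\frac{CL}n\sum_l\omega_l|g_lu|\le CL\kappa.$$

This constant does not involve $C_1$, so the bound is at most $R/8$ for $C_1$ large.

For general $b$, (8) gives $\bar\omega\le CR$. By Lemma 2(a), Cauchy–Schwarz and Lemma 2(c),

$$|u^\top(\nabla^2Q_t(b)-I)v|\le CL\kappa+\frac{CL}n\sum_l\omega_l|g_lu||g_lv|\le CL\sqrt R=C\sqrt{C_1L^3\kappa}\le\frac14 .$$

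Thus (6) holds, and $\mathrm{Val}(Q_t^\pm)$ exceeds $V(Q_t^\pm)$ by between $0$ and $6/n^2$.

**Step 2: removing the MMEs.** Let $V^\circ_\pm(t)$ denote $V(Q_t^\pm)$ with $y^\circ$ in place of $y$. Put $S^\circ(t)=(V^\circ_+(t)-V^\circ_-(t))/(2M)$.

Changing $r$ responses changes $Q_t^\pm(b)$ by at most $(3+2M\|\psi\|_\infty)r/n$, for every $b$. The set $\Omega$ is deterministic, so the minima obey the same bound. With Step 1, for all $t\in J$,

$$|S(t)-S^\circ(t)|\le D:=\Bigl(2\|\psi\|_\infty+\frac3M\Bigr)\frac rn+\frac3{n^2}. \tag{9}$$

**Step 3: the slope of $S^\circ$.** With responses $y^\circ$, $t\in J$ and $b\in\Omega$, we have $\frac1n\sum_l|d_l-\eta_l|\le CR$. Put $k_\pm=\frac1n\sum_la_l(f_l^\pm)'(\eta_l)$. Then $|\partial_tQ_t^\pm(b)+k_\pm|\le CLR$, uniformly in $t$ and $b$. Integrating in $t$ and minimizing over $b$ gives

$$|V^\circ_\pm(t)-V^\circ_\pm(t^*)+k_\pm(t-t^*)|\le CLR\,|t-t^*|.$$

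Now $(k_+-k_-)/(2M)=\frac1n\sum_la_l^2\psi'(a_l\eta_l)$ is within $CB\kappa\le C\zeta$ of $1$, and $LR/M=C_1\zeta$. Hence

$$|S^\circ(t)-S^\circ(t^*)+(t-t^*)|\le C\zeta|t-t^*|. \tag{10}$$

**Step 4: cancellation at $t^*$.** Write $a_l=\xi_l|a_l|$, where the $\xi_l$ are independent uniform signs, independent of $(A_{-j},\eta,(|a_l|)_l)$. Condition on the latter. At $t=t^*$ the residual of $y^\circ$ is $d_l(b)=\eta_l-g_l(b-b^*)$, which does not involve $\xi$. For $\xi\in\mathbb R^n$, define

$$F(\xi)=\min_{b\in\Omega}\Bigl\{\frac1n\sum_l\rho(d_l(b))+\lambda\|b\|_1+\frac Mn\sum_l\xi_l\bigl[\psi(|a_l|d_l(b))-\psi(|a_l|\eta_l)\bigr]\Bigr\}.$$

Since $\psi$ is odd, $V^\circ_\pm(t^*)=\pm MZ_j+F(\pm\xi)$.

The function $F$ is a minimum of affine functions, so it is concave. When $\|A_{-j}u\|_2\le2\sqrt n$ for all $u\in U$, its Lipschitz constant is at most $2hLR/\sqrt n$. That condition does not involve $\xi$, and it holds on our event. By Lemma 3, outside a further event of probability at most $8e^{-x}$,

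$$|S^\circ(t^*)-Z_j|=\frac{|F(\xi)-F(-\xi)|}{2M}\le C\zeta\sqrt{x/n}. \tag{11}$$

**Step 5: the iteration.** By (9) and (10), for all $t\in J$,

$$|t+S(t)-t^*-S^\circ(t^*)|\le D+C\zeta|t-t^*|, \tag{12}$$

and $C\zeta\le\frac12$ for $c$ small. Projection onto $J$ does not increase the distance to $t^*$. Therefore $|t_{m+1}-t^*|\le|S^\circ(t^*)|+D+\frac12|t_m-t^*|$, which gives

$$|t_N-t^*|\le2|S^\circ(t^*)|+2D+1/n.$$

Insert this in (12) with $t=t_N$, and use (11) and $n^{-2}\le\zeta/\sqrt n$. The result is (4). ∎

### B. Proof of Theorem 3

Take $b^*=\beta^*$. Work on the events of Theorem 1 and of Lemma 2 for $A$, with multipliers $1$, $\rho'(\eta_l)/C$ and $\rho''(\eta_l)/C$.

We repeat Step 1 with $f_l=\rho$, $L=1$ and $d=y-Ab$. The omitted row is handled by setting $\omega_i=1$, and (8) remains true because $1/n\le\kappa^2$. The tilt is linear, and $\gamma|a_{i\cdot}u|\le\gamma h\sqrt{3s}\le R/16$ for $u\in U$. The two quantities in (6) are therefore at most $C\kappa+R/16$ and $C\sqrt R$. So Lemma 1 applies for $C_2\ge C_0$ large and $c$ small.

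Replace $\mathrm{Val}$ by $V$, and then $y$ by $y^\circ$. The quotient in Algorithm 2 changes by at most

$$\frac{3R^2}{n^2\gamma}+\frac{3r}{n\gamma}\le CR,$$

since $s\le n$ and $r\sqrt s/n\le R^2$. With responses $y^\circ$, we have $V(Q^\pm)=\pm\gamma a_{i\cdot}\beta^*+F(\pm a_{i\cdot})$, where

$$F(\xi)=\min_{b\in\Omega}\Bigl\{\frac1n\sum_{l\ne i}\rho(y^\circ_l-a_{l\cdot}b)+\lambda\|b\|_1+\gamma\langle\xi,b-\beta^*\rangle\Bigr\}.$$

This function is concave, $\gamma R$-Lipschitz and independent of $a_{i\cdot}$. By Lemma 3, the quotient is within $CR\sqrt x$ of $a_{i\cdot}\beta^*$, except with probability $8e^{-x}$. Subtracting it from $y_i=a_{i\cdot}\beta^*+\delta^*_i+\eta_i$ proves the theorem. ∎

### C. Proof of Theorem 4

In both parts $\kappa\to0$. Part (2) is immediate from Theorem 3.

For part (1), we have $\tau\to\infty$ and $|\tau\tanh(x/\tau)-x|\le|x|^3/(3\tau^2)$. So the normalized score is $\psi(x)=(1+O(\tau^{-2}))\,\tau\tanh(x/\tau)$. Its first three derivatives are bounded by a constant, $\|\psi\|_\infty\le C\tau$, and $E(\psi(X)-X)^2\le C\tau^{-4}$.

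Since $\psi(X)-X$ has mean zero, $\sqrt nZ_j-a_{\cdot j}^\top\eta/\sqrt n$ has $L^2$ norm $O(\tau^{-2})$. By (4),

$$\sqrt n(\hat\beta_j-\beta^*_j-Z_j)=O_P(\tau r/\sqrt n+\kappa).$$

Finally $\tau r/\sqrt n=\tau^{-2}=(r/\sqrt n)^{2/3}$. The central limit theorem applies to $a_{\cdot j}^\top\eta/\sqrt n$, whose law does not depend on $(\beta^*,\delta^*)$. ∎

### D. Proof of Theorem 5

Each matching gives an instance of (1) with $n/2$ rows, unit noise variance and at most $r$ MMEs. Its entries are i.i.d. and symmetric, with variance $1$ and bound $\sqrt2h$.

Apply (4) to each of the $K$ matchings with $x=1/\kappa$. The total failure probability is $O(K/n+Ke^{-1/\kappa})=o(1)$. The remaining random error terms in the proof of Theorem 4 tend to zero in $L^2$, and so do their averages. Therefore

$$\sqrt n(\bar\beta_j-\beta^*_j)=\frac1{\sqrt n}\sum_la_{lj}\eta_l-\frac1{K\sqrt n}\sum_l\eta_l\sum_{k\le K}a_{\pi_k(l)j}+o_P(1).$$

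For each $l$ the partners $\pi_k(l)$ are distinct. The second term thus has variance $1/K\to0$, which proves the first claim.

For the second claim, each $l\ne i$ is the partner of $i$ exactly once. The corresponding output, times $\sqrt2$, equals $\delta^*_i+\eta_i-\delta^*_l-\eta_l+e_l$. By Theorem 3, $\max_lP(|e_l|>\epsilon)\to0$ uniformly for each $\epsilon>0$. By Markov's inequality, all but $o_P(n)$ indices have both $|e_l|\le\epsilon$ and $\delta^*_l=0$. The empirical distribution of the $\eta_l$ converges to $\Phi$. Hence the median is $\delta^*_i+\eta_i+o_P(1)$. ∎

## Appendix D. Proofs of the Optimality Results

### A. Proof of Theorem 6

A uniform normal limit persists when $\beta^*$ is drawn from a prior, independently of $(A,\eta)$. In each case below we assume that a condition fails along a subsequence, with a fixed $\epsilon\in(0,1]$, and reach a contradiction.

**Case 1: $s\log(ep/s)\ge\epsilon n$, in either part.**

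*The prior.* The integers $k=s-1$ and $m=\lfloor(p-1)/(s-1)\rfloor$ satisfy $k\log(2m)\ge\frac15s\log(ep/s)$. Decrease $m$ to $1$, and then $k$, in unit steps. Each step reduces $k\log(2m)$ by at most a factor $2$. So for any fixed $\epsilon'\in(0,\epsilon/5]$ and large $n$, we can arrange

$$\epsilon'n/2\le k\log(2m)\le\epsilon'n .$$

Take $k$ disjoint blocks of $m$ coordinates, avoiding $j$. In each block, choose a *label* consisting of a coordinate and a sign, uniformly and independently. Let $\beta$ have the entries $\pm b/\sqrt k$ given by the labels, where $b^2=k\log(2m)/(6n)\ge\epsilon'/12$. Put $\mathcal D=(A_{-j},A\beta+\eta)$, and let $\beta'$ be an independent draw from the posterior given $\mathcal D$.

*The posterior is spread out.* The mutual information between $\beta$ and $\mathcal D$ is at most $E\|A\beta\|_2^2/2=k\log(2m)/12$. The labels are independent, so this also bounds the sum of their individual mutual informations with $\mathcal D$.

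A distribution on $2m$ points with an atom of mass at least $\frac34$ has Kullback–Leibler divergence from uniform at least

$$\tfrac34\log\tfrac{3m}2+\tfrac14\log\tfrac{m}{2(2m-1)}\ge\tfrac16\log(2m).$$

So, in expectation, at most half of the labels have such a posterior. Each other label differs between $\beta$ and $\beta'$ with conditional probability at least $\frac14$. Hence $E\|\beta-\beta'\|_2^2\ge(2b^2/k)(k/8)=b^2/4$.

There are at most $e^{2\epsilon'n}$ possible differences $u=\beta-\beta'$. For $\epsilon'$ small, Bernstein's inequality shows that all of them satisfy $\|Au\|_2^2\ge n\|u\|_2^2/2$ with probability $1-o(1)$. Since $\|u\|_2\le2b$, for large $n$ we obtain

$$E\|A(\beta-E[\beta\mid\mathcal D])\|_2^2=\tfrac12E\|A(\beta-\beta')\|_2^2\ge nb^2/20 .$$

Put $\hat\eta=E[\eta\mid\mathcal D]$. The left side equals $E\|\eta-\hat\eta\|_2^2$. Therefore $E\|\hat\eta\|_2^2\le(1-\epsilon'')n$, where $\epsilon''=\epsilon'/240$.

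*Information is lost.* For fixed $t>0$, compare $y=A\beta+\eta$ with $y=A\beta+\eta+tv$. In part (1) take $v=a_{\cdot j}/\sqrt n$, which sets $\beta^*_j=t/\sqrt n$. In part (2) take $v$ to be the $i$th basis vector, which sets $\delta^*_i=t$. In both cases $E(v^\top\hat\eta)^2=E\|\hat\eta\|_2^2/n$. This follows from the independence of column $j$ in the first case, and from the exchangeability of rows in the second.

The density $g$ of $A\beta+\eta$ given $A$ satisfies $\nabla\log g=-\hat\eta$. Integrating the derivative of $\sqrt g$ along $v$ bounds the squared Hellinger distance between the two laws of $(A,y)$:

$$E\int\bigl(\sqrt{g(y-tv)}-\sqrt{g(y)}\bigr)^2dy\le\frac{t^2}4E(v^\top\hat\eta)^2\le(1-\epsilon'')\frac{t^2}4 .$$

Under these two laws, $\sqrt n\,T$ in part (1), or $T$ in part (2), converges to $\mathcal N(0,1)$ and $\mathcal N(t,1)$. Hellinger distance does not increase under a statistic, and it is lower semicontinuous under weak convergence. Hence $2(1-e^{-t^2/8})\le(1-\epsilon'')t^2/4$. This is false for small $t$.

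**Case 2: $r\ge\epsilon\sqrt n$, in part (1).** Let $\beta^*_{-j}=0$, $u=1/(5h^2)$ and $q=\epsilon/(2\sqrt n)$. We compare two scenarios.

- In the first, $\beta^*_j=u$ and each entry of column $j$ has its sign flipped independently with probability $q$. If more than $r$ flips occur, which has probability $o(1)$, they are all cancelled.
- In the second, $\beta^*_j=u(1-2q)$ and $\delta^*=0$.

Ignore the cancellation. Given $a_{lj}$, the noiseless response in the first scenario differs from that in the second by a random amount $D$. It satisfies $ED=0$, $|D|\le2uh\le1$ and $ED^2\le4qu^2h^2$. With $D'$ an independent copy, the $\chi^2$ divergence of one response is

$$Ee^{DD'}-1\le(ED^2)^2\le16q^2u^4h^4 .$$

The total Kullback–Leibler divergence is thus at most $4\epsilon^2u^4h^4$. By Pinsker's inequality, the total variation distance between the scenarios is at most $\sqrt2\,\epsilon u/5+o(1)$.

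However, $P(T\le u)$ tends to $\frac12$ in the first scenario and to $\Phi(\epsilon u)\ge\frac12+\epsilon u/3$ in the second. Since $\sqrt2/5<1/3$, this is a contradiction.

**Case 3: $r\sqrt s\ge\epsilon n$, in part (2).** By Case 1, $s=o(n)$, so $r\to\infty$. Let the first $s$ entries of $\beta^*$ be i.i.d. $\mathcal N(0,n^2)$, and let the rest be zero. Define $\Delta_k=\epsilon a_{ik}/(hs)$ for $k\le s$ and $\Delta_k=0$ otherwise. Then $\|\Delta\|_2\le\epsilon/\sqrt s$. The variable $W=a_{i\cdot}\Delta$ lies in $[0,\epsilon h]$ and has mean $\epsilon/h$.

Given $(A,\beta^*)$, construct $y'\sim\mathcal N(A(\beta^*+\Delta),I_n)$ as follows. Set $y'_i=y^\circ_i+W$. For $l\ne i$, couple $y'_l$ maximally with $y^\circ_l$, independently over $l$. The two then differ with probability at most $|a_{l\cdot}\Delta|/2$.

Given only $(a_{i\cdot},\beta^*)$, the number of these differences is binomial with mean at most $n\epsilon/(2\sqrt s)\le r/2$. By Chebyshev's inequality it is below $r$ with probability $1-o(1)$. In that case set $\delta^*=y'-y^\circ$, and otherwise set $\delta^*=0$.

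Given $A$, the laws of $\beta^*+\Delta$ and $\beta^*$ are within total variation distance $\|\Delta\|_2/n$. So the law of the corrupted data is within $o(1)$ of the law with $\delta^*=0$. It follows that $T$ converges in law to $\mathcal N(0,1)$. By assumption, so does $T-W$. Thus $E[\Phi(T)-\Phi(T-W)]\to0$.

But for any fixed $K>0$ this expectation is at least

$$\Phi'(K+\epsilon h)\,\bigl(\epsilon/h-\epsilon h\,P(|T|>K)\bigr),$$

which stays bounded away from zero when $K$ is large. ∎

### B. Proof of Theorem 7

**Part (1).** Put $H(x)=[x]_\tau/\min(\tau,1)$ and $\psi_0=H/E[XH(X)]$. We have $E[X[X]_\tau]=v(\tau)^2+\tau w(\tau)$. So (5) gives

$$\frac{z\,\|\psi_0(X)\|_{L^2}}{\sqrt n}+\frac{2r\|\psi_0\|_\infty}{n}=\ell_n. \tag{13}$$

Also $\|\psi_0\|_\infty\ge\|\psi_0(X)\|_{L^2}\ge1$, because $E[X\psi_0(X)]=1$.

We now smooth $H$. Let $\nu=\kappa^{1/13}$ and $H_\nu(x)=EH(x+\nu G)$, with $G$ standard normal. Take

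$$\psi=H_\nu/E[XH_\nu(X)],\qquad M=1/\nu .$$

For every $\tau$, we have $\min(|x|,1)\le|H(x)|\le1+|x|$ and

$$|H(x+u)-H(x)|\le\min\{2+|u|,\ |u|(1+4/|x|)\},$$

where the second bound is for $x\ne0$. Differentiating the Gaussian kernel and using the first bound shows that the first three derivatives of $H_\nu$ are at most $C\nu^{-3}$ in magnitude. Both $H$ and $H_\nu$ are odd. The two bounds and dominated convergence give $\|H_\nu(X)-H(X)\|_{L^2}\to0$, uniformly in $\tau$.

Since $E[XH(X)]\ge c$, it follows that $\psi$ is a score with $B=C\nu^{-3}$, and

$$\|\psi(X)\|_{L^2}\sim\|\psi_0(X)\|_{L^2},\qquad\|\psi\|_\infty\le(1+o(1))\|\psi_0\|_\infty,\qquad|\psi(x)|\le C(1+|x|).$$

Here $(MB)^3\kappa=O(\nu)\to0$, so Theorem 2 and (13) give

$$|\hat\beta_j-\beta^*_j-Z_j|\le2r\|\psi_0\|_\infty/n+o_P(\ell_n).$$

By Lyapunov's theorem, $\sqrt nZ_j/\|\psi_0(X)\|_{L^2}$ converges in law to $\mathcal N(0,1)$. Together with (13), this proves part (1).

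**Part (2).** We use Huber's clipped likelihood ratio [17]. It suffices to treat subsequences along which $\tau\to\tau_0\in[0,\infty]$. Let $\theta=1-\epsilon/2$ and $t=\theta\ell_n$. Using the first formula in (5) for $\tau\ge1$ and the second for $\tau<1$ shows that $t\to0$.

Consider $\beta^*_j=\pm t$ with $\beta^*_{-j}=0$. The other columns then carry no information. Let $\mu$ be the average of the two laws of $(a,y)=(a_{lj},y^\circ_l)$. It is invariant under $y\mapsto-y$, and the two laws have $\mu$-densities $1\pm\tanh(tay)$.

If $\tau_0=\infty$, introduce no MMEs and put $f=\tanh(tay)$. If $\tau_0<\infty$, then under the hypothesis $\pm t$ replace each $y$ by $-y$, independently, with probability

$$\frac{(\pm\tanh(tay)-t\tau)_+}{1\pm\tanh(tay)} .$$

The resulting densities are $1\pm f$, with $f=[\tanh(tay)]_{t\tau}$. The number of replacements is binomial with mean at most

$$\tfrac12nt\,E_\mu(|ay|-\tau)_+=(\theta+o(1))\,r .$$

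Here we used (5), the fact that $ay$ is within $th^2$ of a copy of $X$, and $w(\tau_0)>0$. In this case $r/\sqrt n$ is bounded below, so the budget $r$ is exceeded with probability $o(1)$. Cancelling the replacements on that event changes the laws by $o(1)$.

We claim that $\limsup nE_\mu f^2\le\theta^2z^2$. If $\tau_0=\infty$, this follows from $|f|\le t|ay|$ and (5). Otherwise $|f|\le t|[ay]_\tau|$, and $E_\mu[ay]_\tau^2\le(1+o(1))v(\tau)^2$. The last bound is clear for $\tau_0>0$. For $\tau_0=0$, its left side is at most $\tau^2P(a\ne0)\sim v(\tau)^2$.

Pass to a subsequence with $nE_\mu f^2\to m^2$, where $0\le m\le\theta z$. The log-likelihood ratio is $2\sum_lu_l$, where $u=\operatorname{artanh}f$. If $\tau_0<\infty$, then $|f|\le t\tau=O(n^{-1/2})$. If $\tau_0=\infty$, then $u=tay$ with $t=O(n^{-1/2})$. In both cases $E_\mu u^4=O(n^{-2})$.

Both $u$ and $f$ are odd in $y$, and $|u-f|\le|u|^3$. So under $1\pm f$, the variable $u$ has mean $\pm E_\mu f^2+O(n^{-2})$ and variance $E_\mu f^2+O(n^{-2})$. Hence $\sum_lu_l$ converges in law to $\mathcal N(\pm m^2,m^2)$.

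By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-m)-o(1)$. Apply this to the test $\mathbf 1\{T>0\}$. Since $t>(1-\epsilon)\ell_n$, we obtain

$$\liminf\mathrm{err}(T,(1-\epsilon)\ell_n)\ge\Phi(-\theta z)>\alpha/2 .\qquad∎$$

## Appendix E. Properties of $A$ and an Auxiliary Lemma

**Lemma 2.** Let $\kappa\le1$. Let $G$ be $A$ or $A_{-j}$, with rows $g_l$. Let the multipliers $w_1,\dots,w_n\in[-1,1]$ be i.i.d. and independent of $G$. With probability at least $1-Ce^{-n\kappa^2}$, the following hold for all $u,v\in U$:

- (a) $\bigl|\frac1n\sum_lw_l(g_lu)(g_lv)-(Ew_1)\,u^\top v\bigr|\le C\kappa$.
- (b) $\bigl|\frac1n\sum_lw_l\,g_lu\bigr|\le C\kappa$.
- (c) $\frac1n\sum_l\omega_l(g_lu)^2\le C(\kappa^2+\sqrt{\bar\omega})$ for every $\omega\in[0,1]^n$ with average $\bar\omega$.
- (d) $|\eta^\top Gu|/n$, $|q^\top Gu|/\sqrt n$ and $|q^\top\eta|/\sqrt n$ are at most $C\kappa$ for every $r$-sparse unit vector $q\in\mathbb R^n$.

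In particular, for $\kappa\le c$, part (a) with unit multipliers gives $\|Gu\|_2\le2\sqrt n$ on $U$.

*Proof.* The unit ball of $\mathbb R^m$ has a $\frac14$-net of size $9^m$. The supremum of the absolute value of a linear or bilinear form over such balls is at most twice its maximum over the nets [24, Ch. 4]. We may thus replace $U$ by at most $(9ep/s)^{3s}\le e^{10n\kappa^2}$ points. Likewise, we may replace the $m$-sparse unit vectors of $\mathbb R^n$ by at most $(9en/m)^m$ points.

For fixed $u$ and $q$, Hoeffding's lemma shows that $g_lu$ and $q^\top Gu$ are sub-Gaussian with parameter $h$. The summands in (a), (b) and $\eta^\top Gu$ are independent, with sub-exponential norm at most $C$. By Bernstein's inequality [24, Theorem 2.8.1], their average deviates from its mean by $K\kappa$ with probability at most $2e^{-cKn\kappa^2}$, for any $K\ge1$. A union bound proves (a), (b) and the first bound in (d). The third bound in (d) follows in the same way from the Gaussian tail.

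Another union bound shows that, for all $1\le m\le n$, all $m$-sparse unit $q$ and all $u\in U$,

$$(q^\top Gu)^2\le C\bigl(n\kappa^2+m\log(en/m)\bigr),$$

except with probability $\sum_m2e^{-n\kappa^2-m}$. Taking $m=r$ completes (d).

Maximizing over $q$ supported on a set $I$ gives $\frac1n\sum_{l\in I}(g_lu)^2\le C(\kappa^2+\sqrt{|I|/n})$. Apply this to $I=\{l:\omega_l>t\}$ and integrate over $t\in[0,1]$. Jensen's inequality then gives (c). ∎

**Lemma 3.** Let $\xi$ have independent symmetric coordinates in $[-h,h]$. Let $F$ be concave and $K$-Lipschitz in the Euclidean norm. For $x>0$,

$$P\bigl(|F(\xi)-F(-\xi)|>8hK\sqrt x\bigr)\le8e^{-x}.$$

*Proof.* Talagrand's inequality [23, Theorem 6.6] concerns a convex $K$-Lipschitz function of independent variables in $[-h,h]$. It states that the function deviates from its median by $u$ or more with probability at most $4\exp(-u^2/(16h^2K^2))$. Apply it to $-F$ with $u=4hK\sqrt x$. The variables $F(\xi)$ and $F(-\xi)$ have the same law, and hence the same median. ∎
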